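# UNBIASEDNESS IMPLIES ACCURACY FOR RANDOMIZED EXHAUSTIVE SEARCH IN CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Loh and Shih (1997) asked that a split selection method favor no predictor when the class labels are pure noise. We show that a version of this requirement, imposed on whole classifiers, also guarantees accuracy when the labels are informative. The result concerns exhaustive search randomized by exponential weights at a fixed temperature, with unit misclassification costs for two classes or independent exponential costs for any number of classes. Such a search is called unbiased if its choice follows a prescribed distribution when the labels are uniformly random. Every prescribed distribution has exactly one unbiased search. For independent and identically distributed data, we bound the excess error of this search by the prescribed probabilities of sets of good classifiers. Under polynomial margin and prior mass conditions the bound gives the minimax rates, up to a logarithm in one boundary case, with no tuning to either exponent. No claim is made about computational speed.

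*Key words and phrases:* Decision trees, Gibbs classifier, margin condition, selection bias.

## 1. Introduction

Exhaustive search, as used in CART (Breiman, Friedman, Olshen and Stone (1984)), scores every candidate on the learning sample and keeps the best one. Loh and Shih (1997) examined it with two experiments. In the first, no predictor was related to the class, and the search preferred the predictors with many splits. In the second, one predictor was informative, and the search usually missed it. Their QUEST method was designed to pass the first experiment, and it also did much better in the second. Unbiasedness has since become a design principle for trees (Kim and Loh (2001), Hothorn, Hornik and Zeileis (2006), Li and Melikechi (2026)).

The principle leaves two questions open.

1. *What does unbiasedness guarantee?* It constrains a method only on data from which nothing can be learned. A method that ignores the data satisfies it. Moreover, informative samples are exponentially rare under the null distribution, so a likelihood ratio argument says little about them.
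2. *Is it the right amount of correction?* A correction that is too small leaves overfitting, and one that is too large hides real structure. The usual penalties strike this balance differently at different levels of label noise, whereas a correction for bias is fixed before any label is seen.

The purpose of this paper is to answer both questions for a randomized form of exhaustive search. It uses unit costs for two classes, or exponential random costs for any number of classes. Let π be a distribution on an arbitrary family of classifiers, such as all splits or all trees. We call the search unbiased if its choice has distribution π when the labels are uniformly random. This is stronger than the requirement of Loh and Shih, which concerns only the selected variable.

One consequence of the main theorem is as follows. For a random sample of size N from any distribution, the excess error ℰ of the unbiased choice satisfies, for each ε > 0 and with probability at least 1 − δ,

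$$\mathcal E(\hat f)\le C\Big[\varepsilon+\Big(\frac AN\log\frac{20}{\delta\,\pi\{\mathcal E\le\varepsilon\}}\Big)^{1/(2-\gamma)}\Big].\tag{1}$$

Here A and γ are any constants for which the margin condition (12) holds, and A = 1, γ = 0 is always allowed. The search is not told A, γ, ε or δ. The constant C depends only on the temperature, and not on the family or the number of classes. A multiscale version of (1) gives minimax rates.

Such rates are known for other procedures. They have been reached by pretesting (Tsybakov (2004)), specially designed penalties (Tsybakov and van de Geer (2005), Koltchinskii (2006), Arlot and Bartlett (2011)) and aggregation (Lecué (2007)). Blanchard and Massart (2006) comment on how hard it is to design penalties that adapt to the noise. The closest bounds are those for Gibbs classifiers (Audibert (2004), Zhang (2006), Catoni (2007)) and their combination with chaining (Audibert and Bousquet (2007)). For Gibbs classifiers the temperature has to be matched to the distribution or estimated from the labels (see also Grünwald (2012)).

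Pure noise has also been used before to study informative data. Rademacher penalties use the largest score attained on random labels (Koltchinskii (2001), Bartlett, Boucheron and Lugosi (2002)). In Gaussian models, Zadik (2026) relates the expected largest score to an integrated estimation error. Our hypothesis concerns only which candidate wins on noise. To our knowledge, it was not known that this controls classification error.

Section 2 defines the search and removes its bias. Section 3 compares its behavior on noise and on informative data. Section 4 contains the main theorem, and Section 5 treats variable selection. Section 6 gives two examples.

We use the following notation. The cases (X₁, Y₁), …, (X_N, Y_N) are independent copies of (X, Y), where Y ∈ {1, …, J}. Let p_j(x) = P(Y = j | X = x), and let the Bayes rule f\*(x) maximize p_j(x). The family 𝓕 is a measurable space of classifiers, with f(x) jointly measurable in f and x. It need not contain f\*, and different elements may define the same function. Put

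$$\mathcal E(f)=P\{f(X)\ne Y\}-P\{f^*(X)\ne Y\},\qquad d(f)=P\{f(X)\ne f^*(X)\},$$

so that 0 ≤ ℰ ≤ d. We write ν[h] for ∫h dν. Throughout, 0 < δ < 1, and the inverse temperature β ∈ (0, 1/4] is fixed.

## 2. Randomized Search

### 2.1. Costs and offsets

Let C_{ij} be the cost of assigning case i to class j, with C_{ij} = 0 if j = Y_i. For j ≠ Y_i we allow either of two conventions.

* *Unit costs:* J = 2 and C_{ij} = 1.
* *Exponential costs:* J ≥ 2 and the C_{ij} are standard exponential variables, generated independently of each other and of the data.

For two classes, exponential costs are the unnormalized case weights of the Bayesian bootstrap (Rubin (1981)). The results hold under both conventions unless stated otherwise. Section 6.2 shows why unit costs are restricted to two classes.

A search is specified by a finite nonzero measure Λ_x on 𝓕. It may depend measurably on the predictor values x = (x₁, …, x_N), but not on the labels or costs.

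**Algorithm 1. Randomized exhaustive search**

1. *Compute the total cost* $L(f)=\sum_i C_{i,f(x_i)}$ *of each candidate.*
2. *Draw* $\hat f$ *from the distribution* $Q(df)=e^{-\beta L(f)}\Lambda_x(df)/\Lambda_x[e^{-\beta L}]$.

Suppose that 𝓕 is finite and Λ_x{f} = exp{−βc(f)}. An equivalent procedure is then to minimize L(f) + c(f) − G_f/β, where the G_f are independent standard Gumbel variables. Thus Algorithm 1 is exhaustive search with offsets c(f) and a perturbation whose scale does not grow with N. Taking Λ_x to be a fixed prior gives the usual Gibbs classifier.

### 2.2. Removal of bias

Let E₀ denote expectation when x is fixed and the labels are independent and uniform on {1, …, J}. The *null selection law* is π_x = E₀Q. Given a distribution π on 𝓕, the search has *bias at most κ* if

$$e^{-\kappa}\pi\le\pi_x\le e^{\kappa}\pi\quad\text{for every }x.$$

It is *unbiased* if κ = 0. In that case $\hat f$ has distribution π whenever Y is uniform and independent of X, however the predictors depend on each other.

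Equally likely classes are needed here, because otherwise a constant classifier would be strictly best on noise. Unequal class samples can be used if error is measured with equal class priors. Let N be the smallest class sample size, draw N uniform labels, and attach an unused case of that class to each.

**Theorem 1.** *For every π there is an unbiased search. For each x, its measure Λ_x is unique up to a constant factor.*

**Proof.** Call v = (f(x₁), …, f(x_N)) the pattern of f, and let w_v be its probability under π. The density of π_x with respect to Λ_x is positive and depends only on the pattern. An unbiased search must therefore have the form $\Lambda_x=\sum_v e^{-c_v}\pi(\cdot\mid v)$, the sum being over patterns with w_v > 0. Such a measure is unbiased exactly when c is a stationary point of

$$\Psi(c)=E_0\log\sum_v e^{-\beta L(v)-c_v}+\sum_v w_vc_v .$$

This smooth function is unchanged when a constant is added to every c_v, and it is strictly convex in all other directions. If min c_v = 0, then Ψ(c) ≥ −βN + Σw_v c_v. Hence there is a minimizer, unique up to an additive constant. It depends continuously on w within each open face of the simplex, and so measurably on x. ∎

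This is an instance of matrix scaling (Sinkhorn (1967)). The offsets can be approximated by simulating labels and repeatedly multiplying the weight of each pattern by w_v/π_x(v). The parameter κ allows for inexact calibration.

## 3. From Noise to Signal

In this section x is fixed and E denotes expectation given x. No assumption is made about bias. Define

$$a=\beta(1-\beta)^2,\qquad b=\beta(1-\beta)^{-2}.$$

### 3.1. One case

Consider one case with cost vector C. Write E_p for expectation when its class probabilities are p, and fix a reference class o. For a nonzero vector q ≥ 0, put

$$\ell(q,c)=\log\sum_jq_je^{\beta(c_o-c_j)},\qquad r_j(q,c)=\frac{q_je^{-\beta c_j}}{\sum_kq_ke^{-\beta c_k}}.$$

Products and exponentials of vectors are taken by coordinates.

Let C′ be any nonnegative random vector with EC′_k ≤ 1 and E exp(βC′_k) ≤ 1/(1 − β) for all k. These conditions hold for C under every p. Then

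$$(1-\beta)\,r_j(q,0)\le E\,r_j(q,C')\le(1-\beta)^{-1}r_j(q,0).\tag{2}$$

Indeed, when Σq_k = 1, Jensen's inequality gives $q_j(1-\beta c_j)\le r_j(q,c)\le q_j\sum_kq_ke^{\beta c_k}$ for c ≥ 0.

The first lemma says that the fluctuations of ℓ can be absorbed by slightly reweighting the classes other than o.

**Lemma 1.** *Let χ_j = 1{j ≠ o}, |λ| ≤ 1 and s = 4λβ². For every p,*

$$\log E_p\,e^{\lambda\ell(q,C)}\le\lambda E_p\,\ell(qe^{s\chi},C).$$

**Proof.** We may assume Σq_j = 1. Put ω = 1 − q_o and ℓ = ℓ(q, C). By the exponential series and then Jensen's inequality,

$$e^{\lambda\ell}-1-\lambda\ell\le\lambda^2(e^\ell+e^{-\ell}-2)\le2\lambda^2\sum_{j\ne o}q_j\{\cosh\beta(C_o-C_j)-1\}.$$

For j ≠ o, the variable |C_o − C_j| equals 1 under unit costs and is standard exponential under exponential costs. In both cases E_p cosh β(C_o − C_j) ≤ 1/(1 − β²). Since log z ≤ z − 1,

$$\log E_pe^{\lambda\ell}\le\lambda E_p\ell+\tfrac{32}{15}\lambda^2\beta^2\omega.$$

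By (2), the derivative of $E_p\ell(qe^{t\chi},C)$ in t is at least

$$(1-\beta)\frac{\omega e^t}{1-\omega+\omega e^t}\ge\tfrac34\,\omega e^{-|t|}.$$

As |s| ≤ 1/4, we have $1-e^{-|s|}\ge7|s|/8$. Therefore

$$\lambda\{E_p\ell(qe^{s\chi},C)-E_p\ell\}\ge\tfrac{21}{8}\lambda^2\beta^2\omega,$$

and 21/8 > 32/15. ∎

The second lemma says that an informative label acts, on average, like a random label together with a reweighting against the poorer classes.

**Lemma 2.** *Let g_j = p_o − p_j.*

(i) *If o maximizes p, then* $E_p\ell(qe^{ag},C)\le E_0\ell(q,C)\le E_p\ell(qe^{bg},C)$.

(ii) *Under exponential costs,* $E_p\ell(qe^{\beta g},C)\le E_0\ell(q,C)$ *for every o.*

**Proof.** We first show that there is a vector C′ satisfying the conditions for (2) such that, for all q,

$$E_p\ell(q,C)-E_0\ell(q,C)=-\beta\sum_jg_j\,E\,r_j(q,C').\tag{3}$$

For unit costs, let k be the class other than o. Along the path (c_o, c_k) = (t, 1 − t), the derivative of ℓ is 2βr_k. The left side of (3) is g_k/2 times the value of ℓ at t = 0 minus its value at t = 1. Hence (3) holds with C′ uniform on this path.

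For exponential costs, let C′ have independent standard exponential coordinates. If φ is smooth with bounded gradient, integration by parts gives E{φ(C) | Y = j} = Eφ(C′) − E∂_jφ(C′). Thus

$$E_p\varphi(C)=E\{\varphi(C')-p\cdot\nabla\varphi(C')\}.\tag{4}$$

Take φ = ℓ(q, ·), so that ∂_jφ = β(1{j = o} − r_j). These derivatives sum to zero, which gives E₀φ(C) = Eφ(C′). Also p·∇φ = βΣg_j r_j. This proves (3).

For (i), let $q^t=qe^{t\theta g}$, let p_t be the mixture of p and the uniform distribution with weights t and 1 − t, and put $F(t)=E_{p_t}\ell(q^t,C)$. By (3),

$$F'(t)=\sum_jg_j\{\theta E_{p_t}r_j(q^t,C)-\beta E\,r_j(q^t,C')\}.$$

All the g_j are nonnegative. By (2), F′ ≤ 0 when θ = a, and F′ ≥ 0 when θ = b. Comparing F(0) with F(1) proves (i).

For (ii), note that $\ell(qe^{\beta g},c)=\varphi(c+p)$. Apply (4) to this function. Convexity gives φ(c + p) − p·∇φ(c + p) ≤ φ(c), and the claim follows. ∎

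### 3.2. Many cases

The sample counterparts of Nℰ and Nd are

$$\Delta(f)=\sum_i\{p_{f^*(x_i)}(x_i)-p_{f(x_i)}(x_i)\},\qquad D(f)=\#\{i:f(x_i)\ne f^*(x_i)\}.$$

For a bounded measurable h ≥ 0 with Λ_x[h] > 0, define

$$Z[h]=\int h(f)\,e^{\beta\{L(f^*)-L(f)\}}\Lambda_x(df),\qquad\Phi(h)=E_0\log Z[h].$$

Then Q[h] = Z[h]/Z[1]. All the expectations below are finite, because |log Z[h] − log Λ_x[h]| ≤ βΣ_{i,j}C_{ij}.

**Lemma 3.** *For |λ| ≤ 1 and s = 4λβ²,*

$$\log E\,Z[h]^\lambda\le\lambda E\log Z[he^{sD}],\tag{5}$$

*and the same holds with E₀ in place of E. Furthermore,*

$$\Phi(he^{-b\Delta})\le E\log Z[h]\le\Phi(he^{-a\Delta}).\tag{6}$$

**Proof.** Fix the costs of every case except the kth. As a function of the remaining cost vector, log Z[h] has the form ℓ(q, ·) with o = f\*(x_k). Applying Lemma 2(i) to the cases one at a time gives (6).

For (5), let D^{(k)} count the disagreements with f\* among the first k cases, and put $U_k=\lambda\log Z[he^{sD^{(k)}}]$. Let $E^{k}$, $E^{\le k}$ and $E^{>k}$ integrate over the costs of the cases indicated. By Lemma 1 and the convexity of U ↦ log Ee^U,

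$$\log E^{>k}E^{k}e^{U_{k-1}}\le\log E^{>k}\exp(E^{k}U_k)\le E^{k}\log E^{>k}e^{U_k}.$$

Hence $E^{\le k}\log E^{>k}e^{U_k}$ is nondecreasing in k. Its values at k = 0 and k = N are the two sides of (5). Lemma 1 holds for every p, so the argument applies to E₀ as well. ∎

The proof of (6) is Lindeberg's replacement argument. Inequality (5) is modeled on the infimum convolution inequalities of Maurey (1991).

The next lemma is the only place where the null selection law enters.

**Lemma 4.** *Let 0 < λ ≤ 1, s = 4λβ² and π_x(B) > 0. Then*

$$\Phi(he^{-sD})-\Phi(1_Be^{sD})\le\log\pi_x[h]+\frac3\lambda\log\frac1{\pi_x(B)}.$$

**Proof.** Put r = λ/2, U = Q(B) and V = Q[h]. Then E₀U = π_x(B), E₀V = π_x[h] and U/V = Z[1_B]/Z[h]. Since U ≤ 1, Hölder's inequality gives

$$\pi_x(B)\le E_0U^{r/(1+r)}\le\{E_0(U/V)^r\}^{1/(1+r)}\,\pi_x[h]^{r/(1+r)}.$$

The Cauchy–Schwarz inequality and (5), used with λ and −λ, give

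$$E_0(U/V)^r\le\{E_0Z[1_B]^\lambda\,E_0Z[h]^{-\lambda}\}^{1/2}\le\exp\big[r\{\Phi(1_Be^{sD})-\Phi(he^{-sD})\}\big].$$

Combine the two displays and use 1 + 1/r ≤ 3/λ. ∎

### 3.3. A comparison theorem

**Theorem 2.** *Consider any search. Let m ≥ 0, and let B₀, …, B_m be sets with h_k = log{1/π_x(B_k)} finite and D ≤ D_k on B_k. Let 0 < λ ≤ 1 and s = 4λβ². For every measurable G > 0 with log G bounded,*

$$\begin{aligned}\frac2\lambda\log E\,G(\hat f)^{\lambda/2}\le{}&\log\pi_x[Ge^{-a\Delta+2sD}]+b\sup_{B_m}\Delta+s(D_0+D_m)+\frac{3h_0}\lambda\\&+\sum_{k=1}^m\Big\{7\beta\sqrt{(D_{k-1}+D_k)h_k}+3h_k\Big\}.\end{aligned}\tag{7}$$

**Proof.** By the inequalities of Jensen and Cauchy–Schwarz,

$$E\,G(\hat f)^{\lambda/2}\le E(Z[G]/Z[1])^{\lambda/2}\le\{E\,Z[G]^\lambda\,E\,Z[1]^{-\lambda}\}^{1/2}.$$

By Lemma 3, the left side of (7) is therefore at most

$$\Phi(Ge^{-a\Delta+sD})-\Phi(e^{-b\Delta-sD}).$$

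Both expectations are now taken under random labels. Lemma 4, with $h=Ge^{-a\Delta+2sD}$ and B = B₀, gives

$$\Phi(Ge^{-a\Delta+sD})\le\Phi(1_{B_0})+sD_0+\log\pi_x[h]+3h_0/\lambda.\tag{8}$$

Since Φ is monotone,

$$\Phi(e^{-b\Delta-sD})\ge\Phi(1_{B_m})-b\sup_{B_m}\Delta-sD_m.\tag{9}$$

Next apply Lemma 4 with $h=1_{B_{k-1}}$, B = B_k and an arbitrary λ′ ∈ (0, 1]. This yields

$$\Phi(1_{B_{k-1}})-\Phi(1_{B_k})\le4\lambda'\beta^2(D_{k-1}+D_k)+3h_k/\lambda'.$$

For u, v ≥ 0, the infimum of uλ′ + v/λ′ over (0, 1] is at most 2√(uv) + v. The last difference is thus at most the kth summand in (7). Summing over k and using (8) and (9) completes the proof. ∎

## 4. Classification Accuracy

### 4.1. The main theorem

We now let the predictor values be random and consider the error on future cases.

**Theorem 3.** *Suppose that the search has bias at most κ. Let m ≥ 0 and d₀ ≥ ⋯ ≥ d_m. Let B₀, …, B_m be sets of positive π-probability such that d ≤ d_k on B_k and ℰ ≤ ε on B_m. Put*

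$$H_k=\log\frac{20}{\delta\,\pi(B_k)}+\kappa+k.$$

*For each η ∈ (0, β], with probability at least 1 − δ,*

$$(1-\beta)^3\mathcal E(\hat f)\le\frac{\varepsilon}{(1-\beta)^3}+16\eta\{d(\hat f)+d_0\}+\frac{8H_0}{\eta N}+\sum_{k=1}^m\Big\{14\sqrt{\frac{d_{k-1}H_k}N}+\frac{7H_k}{\beta N}\Big\}.\tag{10}$$

The sets and the number η occur only in the bound, so they may be chosen with knowledge of the distribution. For m = 0, (10) has the form of the bound for a Gibbs classifier with prior π and inverse temperature η. A single unbiased search satisfies this bound for every η ≤ β.

**Proof.** Put λ = η/β and s = 4λβ² ≤ 1/4. Define $G(f)=1/E\,e^{-a\Delta(f)+2sD(f)}$, where the expectation is over the predictor values. Each case contributes a number in [0, 1] to Δ(f), with mean ℰ(f). Convexity of the exponential gives

$$G(f)^{-1/N}\le1-(1-e^{-a})\mathcal E(f)+(e^{2s}-1)d(f).$$

Since $1-e^{-a}\ge\beta(1-\beta)^3$ and $e^{2s}-1\le3s$,

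$$\log G(f)\ge N\beta(1-\beta)^3\mathcal E(f)-3sN\,d(f).\tag{11}$$

By Fubini's theorem, $\pi[Ge^{-a\Delta+2sD}]$ has mean 1. Markov's inequality and the bound on the bias show that the first term on the right of (7) is at most κ + log(3/δ) ≤ H₀, except with probability δ/3.

Let t_k = k + log(20/δ), so that t_k ≤ H_k. Let B′_k consist of those f ∈ B_k for which

$$D(f)\le D_k:=2Nd_k+t_k\qquad\text{and}\qquad b\Delta(f)\le(e^b-1)N\mathcal E(f)+t_k.$$

For fixed f we have $Ee^{D(f)}\le e^{2Nd(f)}$ and $Ee^{b\Delta(f)}\le\exp\{(e^b-1)N\mathcal E(f)\}$. Hence $E\,\pi(B_k\setminus B_k')\le2e^{-t_k}\pi(B_k)$. It follows that π(B′_k) ≥ π(B_k)/2 for every k, except with probability $\sum_k4e^{-t_k}\le\delta/3$. In that event log{1/π_x(B′_k)} ≤ H_k.

Fix x outside the two exceptional events and apply Theorem 2 to the sets B′_k. Since b ≤ 2β, we have $e^b-1\le b/(1-b/2)\le\beta(1-\beta)^{-3}$. Therefore

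$$b\sup_{B'_m}\Delta+s(D_0+D_m)\le N\beta(1-\beta)^{-3}\varepsilon+4sNd_0+1.5H_m.$$

Also D_{k−1} + D_k ≤ 4Nd_{k−1} + 2H_k, so the kth summand in (7) is at most $14\beta\sqrt{Nd_{k-1}H_k}+5.5H_k$.

By Markov's inequality, $\log G(\hat f)$ exceeds the right side of (7) by more than (2/λ) log(3/δ) with conditional probability at most δ/3. This allowance is at most 2H₀/λ. Collecting terms, with probability at least 1 − δ,

$$\log G(\hat f)\le N\beta(1-\beta)^{-3}\varepsilon+4sNd_0+\frac{8H_0}\lambda+\sum_{k=1}^m\{14\beta\sqrt{Nd_{k-1}H_k}+7H_k\}.$$

Now use (11), divide by Nβ, and note that s = 4ηβ. ∎

### 4.2. Adaptation to the margin

The margin condition of Mammen and Tsybakov (1999) and Tsybakov (2004) may be written as

$$d(f)\le A\,\mathcal E(f)^\gamma\quad\text{for all }f\in\mathcal F,\tag{12}$$

where A ≥ 1 and 0 ≤ γ ≤ 1. With 0⁰ = 1, it always holds for γ = 0. It holds for γ = 1 if the gap between the two largest class probabilities is bounded away from zero.

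**Corollary 1.** *Under (12), the unbiased search satisfies (1) with probability at least 1 − δ, where C depends only on β. In particular, if π{ℰ ≤ ε} > 0 for all ε > 0, then* $\mathcal E(\hat f)\to0$ *in probability, with no margin assumption.*

**Proof.** Let 0 < u ≤ 1, and suppose that the sets in Theorem 3 satisfy d₀ ≤ Au^γ and ε ≤ u. Take $\eta=\beta u^{1-\gamma}/(20A)$. By (12),

$$16\eta\,d(\hat f)\le0.2\,u^{1-\gamma}\mathcal E(\hat f)^\gamma\le0.2\{u+\mathcal E(\hat f)\}.$$

Since (1 − β)³ > 0.4, inequality (10) becomes

$$\mathcal E(\hat f)\le C\Big[u+\frac{AH_0}{Nu^{1-\gamma}}+\sum_{k=1}^m\Big\{\sqrt{\frac{d_{k-1}H_k}N}+\frac{H_k}N\Big\}\Big].\tag{13}$$

To obtain (1), take m = 0, B₀ = {ℰ ≤ ε} and $u=\max\{\varepsilon,(AH_0/N)^{1/(2-\gamma)}\}$. If this u exceeds 1, then (1) is trivial. The last assertion follows from the case γ = 0. ∎

### 4.3. Minimax rates

We measure the complexity of f\* by a prior mass condition of the kind used by Ghosal, Ghosh and van der Vaart (2000). For some A′ and ρ > 0, suppose that

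$$\log\frac1{\pi\{d\le t\}}\le A't^{-\rho},\qquad0<t\le1.\tag{14}$$

**Corollary 2.** *Under (12) and (14), the unbiased search satisfies, for N ≥ 2,*

$$E\,\mathcal E(\hat f)\le C\times\begin{cases}N^{-1/(2-\gamma+\gamma\rho)},&\rho<1,\\N^{-1/2}\log N,&\rho=1,\\N^{-1/(1+\rho)},&\rho>1,\end{cases}$$

*where C depends only on β, A, A′ and ρ.*

**Proof.** Put $v=N^{-1/(1+\rho)}$. Let $u=N^{-1/(2-\gamma+\gamma\rho)}$ if ρ < 1, and u = v otherwise. Then v ≤ u ≤ 1. Take $d_k=2^{-k}u^\gamma$ and B_k = {d ≤ d_k}, and let m be the first index with d_m ≤ v. We may take ε = v. By (14), $H_k\le Cd_k^{-\rho}\log(e/\delta)$.

Apart from a factor C log(e/δ), the terms of (13) are bounded as follows. The term with H₀ is at most $u^{\gamma-1-\gamma\rho}/N\le u$. The sum of the H_k/N is geometric and is at most $v^{-\rho}/N=v$. The remaining sum is at most $N^{-1/2}\sum_kd_k^{(1-\rho)/2}$. If ρ < 1, it is dominated by its first term, which is of order u. If ρ > 1, it is dominated by its last term, which is of order v. If ρ = 1, it has O(log N) equal terms. Integrating the resulting tail bound over δ gives the claim. ∎

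Suppose that X has a bounded density on the unit cube, and that f\* belongs to a class with t-nets of log-cardinality O(t^{−ρ}), distance being the volume of disagreement. Then (14) holds when π gives weight 2^{−k} to the uniform distribution on a 2^{−k}-net, for each k ≥ 1. Countably many classes can be mixed into one π. For two classes separated by a Hölder boundary, the orders in Corollary 2 with ρ ≠ 1 are the minimax orders (Mammen and Tsybakov (1999), Tsybakov (2004), Audibert (2004)).

## 5. Variable Selection

### 5.1. The cost of bias

Theorem 2 applies to biased searches too. For Algorithm 1 it gives a quantitative link between the two experiments described in Section 1.

**Corollary 3.** *Let J = 2, fix x, and suppose that |p₁(x_i) − p₂(x_i)| = μ > 0 for every i. For any search and any t ≥ 0, put h(t) = −log π_x{D ≤ tN}. With probability at least 1 − δ,*

$$D(\hat f)\le7tN+\frac{77\{h(t)+\log(1/\delta)\}}{\beta\mu^2}.$$

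*Conversely,* $P\{D(\hat f)\le tN\}\ge1/2$ *implies Nμ² ≥ h(t) − log 4.*

**Proof.** Here Δ = μD. Apply Theorem 2 with m = 0, B₀ = {D ≤ tN}, λ = μ/8 and $G=e^{a\Delta-2sD}$, so that 2s = μβ². Markov's inequality gives

$$(a-\beta^2)\mu D(\hat f)\le(b+\beta^2)\mu tN+24\{h(t)+\log(1/\delta)\}/\mu.$$

The first claim follows from a − β² ≥ 5β/16 and b + β² ≤ 2.1β.

The likelihood ratio of the labels has second moment (1 + μ²)^N under E₀. By the Cauchy–Schwarz inequality, $P\{D(\hat f)\le tN\}^2\le\exp\{N\mu^2-h(t)\}$. This gives the converse. ∎

Thus, for fixed t > 0, a signal strength Nμ² of order h(t) is necessary for accuracy t and sufficient for accuracy 8t, apart from additive constants.

### 5.2. One informative variable

Let there be K predictors, and let 𝓕 consist of the univariate splits with a class assigned to each subnode. Let π choose a variable uniformly and then choose one of its splits by any fixed distribution. On random labels, the unbiased search selects each variable with probability exactly 1/K.

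**Corollary 4.** *Suppose that the classes are equally likely, that each predictor but the first is independent of Y, and that the Bayes error is 1 − 1/J − ζ with ζ > 0. Suppose also that the splits on the first predictor with ℰ ≤ ζ/10 have π-probability w/K > 0. The unbiased search selects the first predictor with probability at least 1 − δ if*

$$N\ge\frac{8000}{\beta\zeta^2}\log\frac{20K}{w\delta}.$$

**Proof.** Every split on another predictor has ℰ = ζ. Apply (10) with m = 0, d₀ = 1, ε = ζ/10 and η = βζ/100. The right side is at most (0.238 + 0.08 + 0.1)ζ, which is less than (27/64)ζ. Hence $\mathcal E(\hat f)<\zeta$. ∎

The sample size does not depend on the numbers of splits of the noise variables or on their mutual dependence.

### 5.3. Nodes with no good split

The factor multiplying ε in Theorem 3 exceeds 1. This matters when every split is far from the Bayes rule. With exponential costs the factor can be removed for the error at the observed predictor values,

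$$R(f)=N^{-1}\sum_i\{1-p_{f(x_i)}(x_i)\}.$$

**Theorem 4.** *Consider any search with exponential costs. Fix x, η ∈ (0, β] and a candidate f₀ with π_x{f₀} > 0. With probability at least 1 − δ,*

$$R(\hat f)\le R(f_0)+\frac{8\eta}N\#\{i:\hat f(x_i)\ne f_0(x_i)\}+\frac3{\eta N}\log\frac1{\delta\,\pi_x\{f_0\}}.$$

**Proof.** Replace f\* by f₀ in the definitions of Z, D and Δ, so that Δ(f) = N{R(f) − R(f₀)}. Inequality (5) and Lemma 4 remain valid, since Lemma 1 allows any reference class. By Lemma 2(ii), the upper bound in (6) holds with β in place of a.

Repeat the proof of Theorem 2 with m = 0, B₀ = {f₀}, λ = η/β and $G=e^{\beta\Delta-2sD}$. The lower bound in (6) is not needed, because $Z[1]\ge\Lambda_x\{f_0\}=\exp\Phi(1_{B_0})$. We obtain $E\,G(\hat f)^{\lambda/2}\le\pi_x\{f_0\}^{-3/2}$, and Markov's inequality gives the result. ∎

## 6. Two Examples

### 6.1. Trees that are unbiased at every node

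Let X take values in [0, 1]^K and fix α ∈ (0, 1/2]. Define π by growing a random tree. Each node is split with probability α, on a uniformly chosen variable, at the midpoint of its current range. Each terminal node receives a uniformly chosen class. The tree is finite almost surely, and a given tree with n terminal nodes has probability at least {α(1 − α)/(KJ)}ⁿ. The unbiased search over these trees has three properties.

1. *On uniformly random labels, it splits the root with probability exactly α. Given the shape of the selected tree, its split variables are independent and uniform.* This holds for every joint distribution of the predictors, by Theorem 1.

2. *It is consistent for every distribution of (X, Y).* Dyadic cubes generate the Borel sets, so for each ε > 0 some tree has d ≤ ε. Corollary 1 applies.

3. *Let K ≥ 3. Suppose that X has a bounded density and that f\* is nonconstant on* $O(2^{l(K-1)})$ *of the dyadic cubes of side* $2^{-l}$. *Then* $E\,\mathcal E(\hat f)=O(N^{-1/K})$. To see this, subdivide only the cubes on which f\* is nonconstant, down to side 2^{−l}. The resulting tree has $O(2^{l(K-1)})$ terminal nodes and can be labeled so that d = O(2^{−l}). Hence (14) holds with ρ = K − 1, and Corollary 2 applies with γ = 0.

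For two classes, N^{−1/K} is the minimax order under the assumptions of the third property. Scott and Nowak (2006) obtained (log N/N)^{1/K} with a spatially adaptive penalty designed for that problem. Here the penalty is determined by unbiasedness, and there is no logarithm.

### 6.2. A variable with many categories

This example shows that calibration cannot be omitted, and that Theorem 2 fails for unit costs with three classes. Its first part is similar in spirit to the inconsistency results of Grünwald and Langford (2007).

A categorical variable takes M values, each observed n times. For every case, p₁ = (1 + μ)/2 and p₂ = (1 − μ)/2, where μ = 1/(10√n). The family has two parts: the Bayes rule f₀ ≡ 1, and the 2^M assignments of classes 1 and 2 to the categories. Let Λ_x give mass 1 to f₀ and spread mass θ uniformly over the second part. All misclassification costs are 1.

Let T_l be the number of class 2 cases minus the number of class 1 cases in category l. The odds that the second part is selected are θ exp(Σψ_l), where

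$$\psi_l=\log\{(1+e^{\beta T_l})/2\}\in[\beta T_l^+-\log2,\ \beta T_l^+].$$

By the central limit theorem, ET_l⁺/√n → 0.350… and P(T_l ≥ 0) → 0.460… as n → ∞. Under uniform labels on three classes, E₀T_l⁺/√n → 0.325…. Fix n so large that Eψ_l > max(0, E₀ψ_l) and P(T_l ≥ 0) > 0.4, where E₀ refers to three classes. Now let M → ∞.

Given the data, a draw from the second part labels the categories independently, and gives class 2 with probability at least 1/2 when T_l ≥ 0. Such a draw therefore has D ≥ N/6 with probability tending to 1.

*Two classes.* Take θ = 1. This is the Gibbs classifier for the prior π that gives each part probability 1/2. By the law of large numbers, it selects the second part with probability tending to 1, so that $D(\hat f)\ge N/6$. For the unbiased search with the same π and β, Corollary 3 with t = 0 shows that $D(\hat f)$ stays bounded in probability.

*Three classes.* Let p₃ = 0, and choose θ so that π_x{f₀} = 1/2. The law of large numbers forces M^{−1} log θ → −E₀ψ_l. The second part is again selected with probability tending to 1. If Theorem 2 held here, the argument of Corollary 3 would make $D(\hat f)$ bounded in probability. The failure occurs because T_l varies more under the true labels than under random ones. Identity (4) removes this difficulty for exponential costs.

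## 7. Conclusion

For the randomized searches studied here, selection frequencies on noise control the error on informative data. Once those frequencies are set to a prescribed distribution, the search is uniquely determined. It then adapts to the margin and to the complexity of the Bayes rule without further tuning. This gives a theoretical basis to the criterion by which Loh and Shih (1997) judged split selection methods.

The results have limits. They concern misclassification costs and a search over the whole family, and they do not cover QUEST itself, the Gini index or greedy tree growing. The numerical constants have not been optimized. Calibration by simulation is straightforward for a moderate list of splits, but we have no efficient method for the family of all trees. Theorem 3 tolerates a bias factor e^κ at the price of adding κ to each H_k, so a rough calibration would be enough. Whether one can be computed quickly is an open question.

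## References

Arlot, S. and Bartlett, P. L. (2011). Margin-adaptive model selection in statistical learning. *Bernoulli* **17**, 687-713.

Audibert, J.-Y. (2004). Classification under polynomial entropy and margin assumptions and randomized estimators. Preprint, Laboratoire de Probabilités et Modèles Aléatoires, Paris.

Audibert, J.-Y. and Bousquet, O. (2007). Combining PAC-Bayesian and generic chaining bounds. *J. Mach. Learn. Res.* **8**, 863-889.

Bartlett, P. L., Boucheron, S. and Lugosi, G. (2002). Model selection and error estimation. *Machine Learning* **48**, 85-113.

Blanchard, G. and Massart, P. (2006). Discussion of Koltchinskii (2006). *Ann. Statist.* **34**, 2664-2671.

Breiman, L., Friedman, J. H., Olshen, R. A. and Stone, C. J. (1984). *Classification and Regression Trees*. Wadsworth, Belmont.

Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. IMS Lecture Notes–Monograph Series **56**.

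Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28**, 500-531.

Grünwald, P. (2012). The safe Bayesian: learning the learning rate via the mixability gap. In *Algorithmic Learning Theory*, 169-183. Springer, Berlin.

Grünwald, P. and Langford, J. (2007). Suboptimal behavior of Bayes and MDL in classification under misspecification. *Machine Learning* **66**, 119-149.

Hothorn, T., Hornik, K. and Zeileis, A. (2006). Unbiased recursive partitioning: a conditional inference framework. *J. Comput. Graph. Statist.* **15**, 651-674.

Kim, H. and Loh, W.-Y. (2001). Classification trees with unbiased multiway splits. *J. Amer. Statist. Assoc.* **96**, 589-604.

Koltchinskii, V. (2001). Rademacher penalties and structural risk minimization. *IEEE Trans. Inform. Theory* **47**, 1902-1914.

Koltchinskii, V. (2006). Local Rademacher complexities and oracle inequalities in risk minimization. *Ann. Statist.* **34**, 2593-2656.

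Lecué, G. (2007). Simultaneous adaptation to the margin and to complexity in classification. *Ann. Statist.* **35**, 1698-1721.

Li, J. and Melikechi, O. (2026). Just add noise: debiasing tree-based variable importance in mixed data. arXiv:2609.14083.

Loh, W.-Y. and Shih, Y.-S. (1997). Split selection methods for classification trees. *Statist. Sinica* **7**, 815-840.

Mammen, E. and Tsybakov, A. B. (1999). Smooth discrimination analysis. *Ann. Statist.* **27**, 1808-1829.

Maurey, B. (1991). Some deviation inequalities. *Geom. Funct. Anal.* **1**, 188-197.

Rubin, D. B. (1981). The Bayesian bootstrap. *Ann. Statist.* **9**, 130-134.

Scott, C. and Nowak, R. D. (2006). Minimax-optimal classification with dyadic decision trees. *IEEE Trans. Inform. Theory* **52**, 1335-1353.

Sinkhorn, R. (1967). Diagonal equivalence to matrices with prescribed row and column sums. *Amer. Math. Monthly* **74**, 402-405.

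Tsybakov, A. B. (2004). Optimal aggregation of classifiers in statistical learning. *Ann. Statist.* **32**, 135-166.

Tsybakov, A. B. and van de Geer, S. A. (2005). Square root penalty: adaptation to the margin in classification and in edge estimation. *Ann. Statist.* **33**, 1203-1224.

Zadik, I. (2026). A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321.

Zhang, T. (2006). Information-theoretic upper and lower bounds for statistical estimation. *IEEE Trans. Inform. Theory* **52**, 1307-1321.
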